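\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\CL}{\mathcal{C}_L}
\newcommand{\CM}{\mathcal{C}_M}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The exactly solvable ansatz needs both of its Markov constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim's exactly solvable ansatz consists of the locally consistent distributions on a $2\times2$ plaquette for which two conditional mutual informations vanish. These distributions extend to the whole lattice, and their maximum entropy has a closed form. We determine what happens if only one constraint is kept, over arbitrary finite alphabets. The total variation distance to the extendible distributions can then be arbitrarily close to $1/2$, which is also the worst case with neither constraint. Extendibility becomes undecidable, even if the second constraint holds to any prescribed positive accuracy. The maximum entropy density of a rational marginal can be uncomputable. Finally, a condition on the four (conditional) mutual informations between the two non-touching clusters guarantees extendibility only if it implies both constraints.
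\end{abstract}

\tableofcontents

\section{Introduction}

Cluster methods~\cite{Kikuchi} describe a large system by its marginals on small regions. Marginals that agree on their overlaps need not come from a global distribution, so the free energy computed from them need not be variational. Kim~\cite{Kim} gave a remedy in two dimensions. Arrange four clusters of spins in a plaquette,
\[
\begin{matrix} Z & W\\ X & Y\end{matrix}
\]
and suppose that their joint distribution is locally translation invariant. If $Y$ and $Z$ are independent given $X$, and also independent given $W$, then a global distribution exists. Its maximum entropy obeys an inclusion-exclusion formula, and one gets an upper bound on the free energy density. The existence statement goes back to Pickard~\cite{Pickard}; see also Ref.~\cite{CIG}.

Each constraint shrinks the variational family, so one would like to impose fewer of them. The second one looks dispensable. A natural way to build a configuration is to grow it from the lower left, sampling $W$ given $X,Y,Z$. The first constraint alone ensures that this process never gets stuck. It also reduces the inclusion-exclusion formula to $H(W|XYZ)$, the entropy of one such step. One might therefore hope that the theory survives with one constraint, perhaps with a modest error or with an additional test.

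We show that it does not. Measured by the worst-case distance to the true marginals, one constraint is exactly as weak as none: the answer is $1/2$ in both cases. No algorithm can tell which of the remaining marginals extend, and for those that do, the maximum entropy can be uncomputable. The other identities suggested by the entropy scaling law of Ref.~\cite{Kim} cannot replace the missing constraint.

The closest earlier work concerns marginals with no Markov constraint. Non-extendible examples and several forms of undecidability are due to Schlijper~\cite{Schlijper}, Pivato~\cite{Pivato}, Chazottes \emph{et al.}~\cite{CGHU}, Goldstein \emph{et al.}~\cite{GKLS}, and Wang and Navascu\'es~\cite{WN}. The basic obstruction in that literature is a support that does not tile the plane. One Markov constraint already excludes this obstruction (Proposition~\ref{prop:basic}), so our obstructions have to be statistical. As far as we know, the sharp constant $1/2$ is new even without a Markov constraint.

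Our constructions borrow several ideas. The distance bound starts from an inconsistent cycle of pair marginals, in the manner of Vorob'ev~\cite{Vorobev}. The undecidability proof hides a tiling from every plaquette. It uses additive secret sharing, as in private circuits~\cite{ISW}, and masked truth tables, as in Ref.~\cite{IKMOP}. Broadbent and Grilo~\cite{BG} used the same principle, that local marginals should be computable without knowing the witness, to prove hardness of the quantum marginal problem.

Section~\ref{sec:summary} states the results, and Section~\ref{sec:onesided} records what one constraint does give. Section~\ref{sec:distance} proves the distance bound. Section~\ref{sec:circuits} shows how to hide a circuit in a marginal. We apply this to global consistency in Section~\ref{sec:consistency} and to the entropy in Section~\ref{sec:entropy}. Open questions are in Section~\ref{sec:discussion}.

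\section{Summary}\label{sec:summary}

Each cluster is a site of $\mathbb{Z}^2$ with a state in a finite alphabet $\Sigma$. The plaquette $\square_v$ consists of the sites $v$, $v+e_1$, $v+e_2$, $v+e_1+e_2$, whose states are called $X,Y,Z,W$. A \emph{marginal} is a probability distribution $P$ on $\Sigma^4$. Logarithms are in base $2$. The constraints of Ref.~\cite{Kim} are
\begin{equation}
\boxed{
\begin{aligned}
\CL&:\quad P[XY]=P[ZW],\qquad P[XZ]=P[YW],\\
\CM&:\quad I(Y:Z|X)=0,\qquad I(Y:Z|W)=0.
\end{aligned}}
\end{equation}
We call $P$ \emph{one-sided} if it obeys $\CL$ and $I(Y:Z|X)=0$. A half turn of the lattice exchanges the two parts of $\CM$, so it does not matter which part we keep.

An \emph{extension} of $P$ is a translation-invariant measure on $\Sigma^{\mathbb{Z}^2}$ with plaquette marginal $P$. By averaging and compactness, $P$ is extendible if and only if every finite rectangle carries a distribution whose plaquette marginals all equal $P$. Let
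\[
\dist(P)=\min_{Q\text{ extendible}}\tfrac12\|P-Q\|_1 .
\]
For extendible $P$, let $s(P)$ be the supremum of the entropy densities of its extensions. The inclusion-exclusion expression is
\[
\widetilde s(P)=H(XYZW)-H(XY)-H(XZ)+H(X).
\]
Theorems 1 and 2 of Ref.~\cite{Kim} show that every $P$ obeying $\CL$ and $\CM$ is extendible, with $s(P)=\widetilde s(P)$. Hence a Hamiltonian with plaquette term $h$ has free energy density
\begin{equation}\label{eq:kim}
f(T)\le \E_P[h]-T\,\widetilde s(P),
\end{equation}
where a factor $\ln 2$ is absorbed in the temperature $T$.

\subsection{Main results}

Our first result gives the exact worst-case cost of dropping a constraint.

\begin{theorem}\label{thm:distance}
Every marginal obeying $\CL$ has $\dist(P)\le\frac12$. Conversely, for every $\delta>0$ there are a finite alphabet $\Sigma$, a strictly positive one-sided marginal $P$, and a function $h:\Sigma^4\to\{0,1\}$ such that
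\[
\E_P[h]\le\delta,\qquad \E_Q[h]\ge\tfrac12-\delta\quad\text{for every extendible }Q .
\]
In particular, $\dist(P)\ge\frac12-2\delta$.
\end{theorem}

For this Hamiltonian, Eq.~\eqref{eq:kim} fails at low temperature by almost half the range of $h$.

In the brick layout of Ref.~\cite{Kim}, $Y$ and $Z$ are the only clusters of a plaquette that do not touch. The deviation from an entropy scaling law is measured by four numbers (see Section~\ref{sec:why}):
\[
\mathbf I(P)=\big(I(Y:Z),\ I(Y:Z|X),\ I(Y:Z|W),\ I(Y:Z|XW)\big).
\]
Call $P$ \emph{strongly one-sided} if it obeys $\CL$, the variables $X,Y,Z$ are independent and uniform, and $I(Y:Z|XW)=0$. Only the third entry of $\mathbf I(P)$ can then be nonzero.

\begin{theorem}\label{thm:undecidable}
Fix any $\epsilon>0$. No algorithm decides, given a finite alphabet and a rational, strongly one-sided marginal $P$ with $I(Y:Z|W)\le\epsilon$, whether $P$ is extendible.
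\end{theorem}

At $\epsilon=0$ the answer is always yes. The next result says that $\CM$ is the weakest sufficient condition that can be expressed through $\mathbf I(P)$.

\begin{theorem}\label{thm:classification}
Let $\lambda=(\lambda_1,\lambda_2,\lambda_3,\lambda_4)\in[0,\infty)^4$. There is a non-extendible marginal, over some finite alphabet, that obeys $\CL$ and has $\mathbf I(P)=\lambda$ if and only if $\lambda_2+\lambda_3>0$.
\end{theorem}

Finally, even when an extension is known to exist, no computable expression can replace $\widetilde s$.

\begin{theorem}\label{thm:entropy}
Let $\theta\ge0$ be the limit of a computable nonincreasing sequence of rationals. There is an extendible, rational, strongly one-sided marginal $P$ for which $\widetilde s(P)$ and $s(P)-\theta$ are integers. In particular, $s(P)$ can be an uncomputable number.
\end{theorem}

\section{One-sided marginals}\label{sec:onesided}

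We begin with what remains true. Part (a) below is the standard extension along strips~\cite{GKLS,WN}, and proves the first claim of Theorem~\ref{thm:distance}.

\begin{proposition}\label{prop:basic}
Let $P$ obey $\CL$.
\begin{enumerate}
\item[(a)] $\dist(P)\le\frac12$.
\item[(b)] If $P$ is one-sided, then $\widetilde s(P)=H(W|XYZ)\ge0$, and some configuration on $\mathbb{Z}^2$ has all of its plaquettes in the support of $P$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $P[XZ]=P[YW]$, there is a stationary Markov chain of columns of height two in which consecutive columns have law $P$. This is the snake of Ref.~\cite{Kim}. Cover the plane by independent snakes, and shift vertically by $0$ or $1$ with equal probability. The result is translation invariant, with plaquette marginal $\frac12P+\frac12P[XY]P[ZW]$.

(b) The identity follows from $H(XYZ)=H(XY)+H(XZ)-H(X)$. Choose states on the two boundary rays of the positive quadrant so that all adjacent pairs have positive probability. We have $P[XYZ]=P[XY]P[XZ]/P[X]$. So whenever the bottom and left pairs of a plaquette have positive probability, the plaquette can be completed inside the support. By $\CL$, its top and right pairs can serve as bottom and left pairs in turn. This fills the quadrant, and compactness gives the plane.
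\end{proof}

\subsection{Why these four numbers?}\label{sec:why}

Section 4.1 of Ref.~\cite{Kim} motivates $\CM$ by supposing that entropies are sums of local geometric terms. Attach an arbitrary term to each cluster, each interface between two clusters, and each point where three clusters meet. A plaquette of bricks has four clusters, five interfaces and two triple points. The resulting law is
\[
H(S)=\sum_{\emptyset\ne K\subseteq S,\ \{Y,Z\}\not\subseteq K}c_K ,\qquad S\subseteq\{X,Y,Z,W\}.
\]
It expresses fifteen entropies through eleven independent constants, so it imposes four independent linear relations. The four entries of $\mathbf I(P)$ are linearly independent and vanish under this law. Thus the law is equivalent to $\mathbf I(P)=0$.

\section{Distance from consistency}\label{sec:distance}

In this section we prove the second claim of Theorem~\ref{thm:distance}. We place an inconsistent cycle around every site, and show that breaking all of these cycles costs almost half of the plaquettes.

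\subsection{The example}

Fix integers $R,m\ge2$. For each site $o$, let $\Lambda_o=o+\{-R,\dots,R\}^2$, and define four \emph{half-boxes}:
\begin{align*}
\mathsf N_o&=\{v\in\Lambda_o:v_2>o_2\},&\mathsf E_o&=\{v\in\Lambda_o:v_1>o_1\},\\
\mathsf S_o&=\{v\in\Lambda_o:v_2<o_2\},&\mathsf W_o&=\{v\in\Lambda_o:v_1<o_1\}.
\end{align*}
They cover $\Lambda_o\setminus\{o\}$. Near $o$ the memberships are
\[
\begin{matrix}
\mathsf{NW}&\mathsf N&\mathsf{NE}\\
\mathsf W&o&\mathsf E\\
\mathsf{SW}&\mathsf S&\mathsf{SE}
\end{matrix}
\]
A site $v$ stores one symbol from $\{1,\dots,m\}$ for each half-box, of any center $o$, that contains $v$. Indexing the symbols by $v-o$ and the compass direction gives the same finite alphabet at every site. We call the symbols with center $o$ the $o$-symbols.

No plaquette meets two opposite half-boxes with the same center. Define $P_0$ on a plaquette by making different centers independent and using the following rule for each $o$.
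\begin{itemize}
\item If the plaquette meets both $\mathsf N_o$ and $\mathsf E_o$, then its $\mathsf N_o$-symbols all equal one uniform value, and its $\mathsf E_o$-symbols all equal a second, independent uniform value.
\item Otherwise, all of its $o$-symbols equal a single uniform value.
\end{itemize}
The marginal on an edge is given by the same rule applied to that edge. It does not depend on which adjacent plaquette is used, so $P_0$ obeys $\CL$.

It suffices to check $I(Y:Z|X)=0$ on $\square_v$ for each center separately. If every half-box of $o$ that contains $v+e_1$ also contains $v$, then the $o$-symbols of $X$ determine those of $Y$, and we are done. The same applies to $v+e_2$ and $Z$. In the remaining case, both $v+e_1$ and $v+e_2$ lie in $\Lambda_o$, and hence so does $v$. Inside $\Lambda_o$, a step to the right from $v$ enters a new half-box only if $v_1=o_1$, and a step up does so only if $v_2=o_2$. Thus $v=o$. Now $X$ has no $o$-symbol, and those of $Y$ and $Z$ are independent by the first rule. So $P_0$ is one-sided.

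Every site $w$ lies in $\mathsf N_o\cap\mathsf E_o$ for $o=w-e_1-e_2$. Say that $w$ has a \emph{collision} if these two symbols of $w$ are equal. Under $P_0$ this has probability $1/m$. Call a plaquette \emph{quiet} if its pattern is in the support of $P_0$ and none of its sites has a collision. Call it \emph{excited} otherwise, and let $h$ be the indicator of being excited. Then
\begin{equation}\label{eq:small}
\E_{P_0}[h]\le 4/m .
\end{equation}

\subsection{Counting excitations}

Fix an arbitrary configuration on $\mathbb{Z}^2$. For a finite set $\mathcal F$ of plaquettes, let $\partial\mathcal F$ be the set of edges that lie in exactly one member of $\mathcal F$. Every site has even degree in $\partial\mathcal F$.

\begin{lemma}\label{lem:cycle}
Let $\mathcal F$ be a set of plaquettes inside $\Lambda_o$ that includes the four plaquettes containing $o$. Suppose that $\square_o$ is its only member that meets $\mathsf N_o\cap\mathsf E_o$. Then some edge of $\partial\mathcal F$ lies in no quiet plaquette.
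\end{lemma}

\begin{proof}
Suppose that every edge of $\partial\mathcal F$ lies in a quiet plaquette. The graph $\partial\mathcal F$ avoids $o$. Its only site in $\mathsf N_o\cap\mathsf E_o$ is $w=o+e_1+e_2$, whose two neighbors in the graph are $o+e_1$ and $o+e_2$. After $w$ is deleted, these are the only sites of odd degree. They are therefore joined by a path that avoids $o$ and $\mathsf N_o\cap\mathsf E_o$.

No site of $\mathsf N_o\setminus\mathsf E_o$ is adjacent to a site of $\mathsf E_o\setminus\mathsf N_o$. So no edge of the path meets both half-boxes, and on each edge all $o$-symbols are equal. Every site of the path has an $o$-symbol. Hence the $\mathsf E_o$-symbol of $o+e_1$ equals the $\mathsf N_o$-symbol of $o+e_2$. The two edges at $w$ copy these symbols to $w$. Thus $w$ has a collision although it belongs to a quiet plaquette, a contradiction.
\end{proof}

Divide the excited plaquettes into connected components, where two plaquettes are adjacent if they share an edge.

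\begin{lemma}\label{lem:large}
Every site belongs to an excited plaquette whose component has more than $R$ members.
\end{lemma}

\begin{proof}
We first show that no component $\mathcal D$ has $2\le|\mathcal D|\le R$. Given such a component, choose $\square_o\in\mathcal D$ with $o_1+o_2$ maximal. Let $\mathcal F$ consist of $\mathcal D$ and the four plaquettes containing $o$. All of these lie in $\Lambda_o$. A plaquette $\square_v$ can meet $\mathsf N_o\cap\mathsf E_o$ only if $v_1\ge o_1$ and $v_2\ge o_2$. By maximality, $\square_o$ is the only such member of $\mathcal F$.

Since $\square_o$ has a neighbor in $\mathcal D$, maximality also shows that $\square_{o-e_1}$ or $\square_{o-e_2}$ is in $\mathcal D$. So each plaquette containing $o$ is in $\mathcal D$ or adjacent to $\mathcal D$. It follows that all members of $\mathcal F\setminus\mathcal D$ are quiet. Now take an edge of $\partial\mathcal F$. Either its plaquette in $\mathcal F$ is quiet, or that plaquette is in $\mathcal D$ and the one across the edge is quiet. This contradicts Lemma~\ref{lem:cycle}.

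Suppose now that the lemma fails at a site $o$. By the above, every excited plaquette containing $o$ is a component by itself, so its four neighbors are quiet. Taking $\mathcal F$ to be the four plaquettes containing $o$ again contradicts Lemma~\ref{lem:cycle}.
\end{proof}

Consider an $N\times N$ square of sites. Take the $(N+1)^2$ plaquettes that meet it, and add $R$ layers of plaquettes on each side. By Lemma~\ref{lem:large}, each site of the square is covered by a connected set of $R+1$ excited plaquettes in this enlarged region. So the square is covered by those components, now taken within the region, that have more than $R$ members.

A connected set of $k$ plaquettes has at most $2k+2$ sites, since attaching a plaquette along an edge adds at most two. For $k>R$ this is at most $(2+2/R)k$. Thus at least $N^2/(2+2/R)$ of the $(N+2R+1)^2$ plaquettes are excited. Take the expectation in a translation-invariant measure and let $N\to\infty$. This gives
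\begin{equation}\label{eq:half}
\boxed{\ \E_Q[h]\ge\frac{R}{2R+2}\quad\text{for every extendible }Q.\ }
\end{equation}

\subsection{Positivity and the free energy}

Discard the letters of probability zero, which does not affect Eq.~\eqref{eq:half}. For $0<\eta<1$ put
\[
P=(1-\eta)^2P_0+\eta(1-\eta)\big(P_0[XZ]P_0[YW]+P_0[XY]P_0[ZW]\big)+\eta^2P_0[X]P_0[Y]P_0[Z]P_0[W].
\]
Each term obeys $\CL$, and the last is strictly positive. Moreover,
\[
P[XYZ]=P_0[X]\,\big((1-\eta)P_0[Y|X]+\eta P_0[Y]\big)\,\big((1-\eta)P_0[Z|X]+\eta P_0[Z]\big),
\]
so $P$ is one-sided. By Eq.~\eqref{eq:small}, $\E_P[h]\le4/m+2\eta$. Taking $R$ and $m$ large and $\eta$ small completes the proof of Theorem~\ref{thm:distance}.

For this Hamiltonian $f(T)\ge\frac12-\delta-T\log|\Sigma|$, while $\widetilde s(P)\ge0$. Therefore
\[
\E_P[h]-T\,\widetilde s(P)\le f(T)-\tfrac12+3\delta\qquad\text{whenever } T\le\delta/\log|\Sigma| .
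\]

\section{Hidden circuits}\label{sec:circuits}

We now develop a way to build strongly one-sided marginals. We first encode random tilings in marginals, and then encode circuits in random tilings. All alphabets in this section are finite vector spaces over $\F$.

\subsection{From tiles to marginals}

A \emph{tile system} consists of label spaces $U$ and $V$, a coin space $C$ with a probability distribution, and a map $\Phi:U\times V\times C\to U\times V$. A \emph{tile} is an element $\tau=(x,y,c)$ of $\mathcal T=U\times V\times C$, and we write $\Phi(\tau)=(x',y')$. The labels $x,y$ enter from the left and the bottom. The labels $x',y'$ leave through the right and the top.

In the \emph{reference law} $\nu$, the variables $x,y,c$ are independent, $x$ and $y$ are uniform, and $c$ has its given distribution. We require that $x'$ and $y'$ are each uniform under $\nu$. They may be correlated.

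A \emph{tiling} is a field of tiles with $x_{v+e_1}=x'_v$ and $y_{v+e_2}=y'_v$ for all $v$. A random tiling is \emph{balanced} if it is translation invariant and each tile has law $\nu$.

\begin{lemma}\label{lem:encode}
For every tile system there is a strongly one-sided marginal $P$ with $I(Y:Z|W)=I_\nu(x':y')$ that is extendible if and only if a balanced tiling exists. If the coin distribution is rational, then $P$ is rational and can be computed from the tile system.
\end{lemma}

\begin{proof}
Join each site $v$ by \emph{bonds} to $v+e_2$, $v+e_1$ and $v+e_1+e_2$. These bonds take values in $U$, $V$ and $\mathcal T$, respectively. A site has one register for each of its six bonds, so $\Sigma=(U\times V\times\mathcal T)^2$. The \emph{value} of a bond is the sum of the registers at its two ends.

To sample $P$, draw $\tau$ from $\nu$ and prescribe the five bond values inside the plaquette:
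\begin{equation}\label{eq:bonds}
XZ:\ x,\qquad XY:\ y,\qquad YW:\ x',\qquad ZW:\ y',\qquad XW:\ \tau .
\end{equation}
Then draw all registers uniformly subject to these five sums.

For a tuple $\xi$ of bond values, let $D(\xi)$ be the logarithm of the size of its ambient product space, minus $H(\xi)$. Each register belongs to one bond. So, given $\tau$, the registers of a set $S$ of corners are uniform subject only to the bonds with both ends in $S$. Consequently
\begin{equation}\label{eq:deficit}
H(S)=|S|\log|\Sigma|-D(\text{values of the bonds inside }S).
\end{equation}
Since $D(x,y)=0$, the triple $XYZ$ is uniform. Since $D(x')=D(y')=0$, so are the pairs $YW$ and $ZW$. This gives $\CL$. Equation~\eqref{eq:deficit} also gives $I(Y:Z|W)=D(x',y')=I_\nu(x':y')$, and
\[
I(Y:Z|XW)=D(\tau,x,y,x',y')+D(\tau)-D(\tau,y,x')-D(\tau,x,y')=0 .
\]
In the last step, all four tuples have entropy $H(\tau)$, and the sizes cancel.

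In an extension of $P$, the values of the diagonal bonds form a balanced tiling, by Eq.~\eqref{eq:bonds}. Conversely, a balanced tiling assigns a value to every bond of the lattice through Eq.~\eqref{eq:bonds}. Independently for each bond, choose its first register uniformly and let the second complete the sum. The result is an extension of $P$.
\end{proof}

The violation of the second constraint can be made small by spreading the tiles out.

\begin{lemma}\label{lem:dilute}
Given a tile system and an integer $m\ge1$, one can construct a tile system with the same coin and with $I_\nu(x':y')$ multiplied by $4^{-m}$. It has a balanced tiling if and only if the original system has one.
\end{lemma}

\begin{proof}
Append a flag $i\in\F^m$ to $x$ and a flag $j\in\F^m$ to $y$. Both flags pass through a tile unchanged. If $i=j=0$, the tile is \emph{active} and applies $\Phi$ to the original labels. Otherwise it passes them on unchanged. Given the flags, each of the two original output labels is uniform, and they are independent unless the tile is active. So this is a tile system with the stated mutual information.

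Take a balanced tiling of the new system. The flag $i$ is constant on rows and $j$ is constant on columns, so the active positions form a product set. Condition on the origin being active, an event of probability $4^{-m}$. By Poincar\'e recurrence, both factors of the product set are almost surely unbounded in both directions. The active tiles therefore form a tiling of $\mathbb{Z}^2$ for the original system, whose tile at the origin has law $\nu$. Its two unit shifts are the first-return maps of the horizontal and vertical shifts to the conditioning event. These maps preserve the conditional measure, so the tiling is balanced.

Conversely, put $K=2^m$ and identify $\F^m$ with $\{0,\dots,K-1\}$ as a set, fixing $0$. At position $v$ use the flags $i=v_2\bmod K$ and $j=v_1\bmod K$. Place a balanced tiling of the original system on $K\mathbb{Z}^2$, and carry its labels along the rows and columns through these points. Give every other row and column an independent uniform label, and every inactive tile an independent coin. At an inactive tile both labels are uniform and at least one is new, so they are independent. A uniformly random shift in $\{0,\dots,K-1\}^2$ makes the flags uniform and the tiling balanced.
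\end{proof}

\subsection{From circuits to tiles}

A \emph{circuit} has finitely many wires $j$. Each has an alphabet $G_j$ and a displacement $d_j\in\mathbb{Z}^2$ whose two coordinates are positive. Put $G=\prod_jG_j$. The circuit also has a coin $c$ with a given distribution, and a map $F$ that sends an input $u\in G$ and a coin to an output in $G$. A \emph{run} is a field $(u_v,c_v)$ such that
\[
u^j_{v+d_j}=F^j(u_v,c_v)\qquad\text{for all }v,j .
\]
In the reference law of the circuit, $u$ is uniform and independent of the coin. A random run is \emph{balanced} if it is translation invariant and each $(u_v,c_v)$ has the reference law. The output $F(u,c)$ need not be uniform, and wires may cross freely.

\begin{lemma}\label{lem:route}
From a circuit one can construct a tile system that has a balanced tiling if and only if the circuit has a balanced run. Its coin is $(c,p)$, with $p\in G$ uniform and independent of $c$. Under the reference laws,
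\[
I_\nu(x':y')=\log|G|-H(F(u,c)).
\]
\end{lemma}

\begin{proof}
We split each wire into two shares and send them around opposite sides of a rectangle. Let $\gamma_{j,0}$ be the lattice path from $0$ to $d_j$ that goes right and then up. Let $\gamma_{j,1}$ go up and then right. Denote their common length by $\ell_j$, and the position after $k$ steps by $\gamma_{j,i}(k)$. The two paths meet only at their endpoints.

For $i\in\{0,1\}$ and $1\le k\le\ell_j$, introduce a \emph{slot} $(j,i,k)$ with values in $G_j$. It is horizontal or vertical according to the direction of step $k$ of $\gamma_{j,i}$. Let $U$ be the product of the horizontal slots and $V$ the product of the vertical ones. Thus $(x,y)$ is an assignment $\xi$ of values to all slots, and $(x',y')$ is another assignment $\xi'$. Define $\Phi$ by
\begin{align*}
u^j&=\xi(j,0,\ell_j)+\xi(j,1,\ell_j),\\
\xi'(j,i,1)&=p^j+i\,F^j(u,c),\\
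\xi'(j,i,k+1)&=\xi(j,i,k)\qquad(1\le k<\ell_j).
\end{align*}
Call the values $\xi(j,i,k)$ with $k<\ell_j$ the \emph{passing values}.

Under $\nu$, the pair $(u,c)$ has the reference law of the circuit. The passing values and $p$ are jointly uniform and independent of it. The label $x'$ consists of $p$ and some passing values, while $y'$ consists of $p+F(u,c)$ and the other passing values. So each is uniform. Together they are in bijection with the triple formed by the passing values, $p$ and $F(u,c)$. This proves the formula for $I_\nu(x':y')$.

In a tiling, following a share back along its path gives
\begin{equation}\label{eq:shares}
\xi_v(j,i,k)=p^j_{w}+i\,F^j(u_w,c_w),\qquad w=v-\gamma_{j,i}(k).
\end{equation}
Adding the two equations with $k=\ell_j$ shows that $(u_v,c_v)$ is a run. Conversely, any run and any field $(p_v)$ define a tiling by Eq.~\eqref{eq:shares}, and the two constructions are inverse to each other. In particular, a balanced tiling gives a balanced run.

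Finally, take a balanced run, and choose the $p_v$ independently and uniformly. Fix $v$ and $j$. The passing values of wire $j$ at $v$, the value $\xi_v(j,0,\ell_j)$, and $p^j_v$ involve the variables $p^j_w$ at pairwise distinct positions $w$, because the two paths meet only at their endpoints. So these values, taken over all $j$, are jointly uniform given the run. The remaining slots are $\xi_v(j,1,\ell_j)=\xi_v(j,0,\ell_j)+u_v^j$. Since $(u_v,c_v)$ has the reference law, the tile at $v$ has law $\nu$.
\end{proof}

\section{Global consistency}\label{sec:consistency}

We use Berger's theorem~\cite{Berger}: no algorithm decides whether a given finite set of Wang tiles can tile the plane. Regard the Wang tiles as elements of $A=\F^k$. Let $\varphi(t,t',t'')\in\F$ equal $1$ exactly when all three arguments are Wang tiles, $t'$ fits to the right of $t$, and $t''$ fits above $t$. For any field $t$, write $\bar t_v=(t_v,t_{v+e_1},t_{v+e_2})$. The set of Wang tilings is
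\[
\mathcal S=\{t\in A^{\mathbb{Z}^2}:\varphi(\bar t_v)=1\text{ for all }v\}.
\]

There are two difficulties in testing this condition with a balanced run. We must write down the circuit without knowing the frequencies of the Wang tiles. Also, the only demand we can make is that certain inputs be uniform. We handle the first by writing $t=a+b$ and keeping the shares $a$ and $b$ apart. We handle the second by turning a mismatch into a bias.

\begin{proposition}\label{prop:verify}
From a set of Wang tiles one can compute a circuit with a uniform coin that has a balanced run if and only if $\mathcal S\neq\emptyset$.
\end{proposition}

\begin{proof}
To each $v\in\mathbb{Z}^2$ attach nine gates $(g,v)$. Their coins are $a_v,b_v\in A$, a bit $\rho_v$, and two tables $r_{v,0},r_{v,1}:A^3\to\F$. For $i\in\{0,1\}$ define a second table and two bits by
\[
r'_{v,i}(z)=r_{v,i}(z)+(\rho_v+i)\,\varphi(\bar a_v+z)\quad(z\in A^3),\qquad
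\alpha_{v,i}=r_{v,i}(\bar b_v),\qquad \beta_{v,i}=r'_{v,i}(\bar b_v).
\]
The work is divided among the gates as follows.
\[
\begin{array}{c|c|c|c}
g&\text{inputs}&\text{coins}&\text{outputs}\\ \hline
1&\text{none}&a_v&\text{copies of }a_v\\
2&\text{none}&b_v&\text{copies of }b_v\\
3&\bar a_v&\rho_v,\ r_{v,0},\ r_{v,1}&r_{v,0},\ r_{v,1},\ r'_{v,0},\ r'_{v,1}\\
4+i&\bar b_v,\ r_{v,i}&\text{none}&\alpha_{v,i}\\
6+i&\bar b_v,\ r'_{v,i}&\text{none}&\beta_{v,i}\\
8+i&\alpha_{v,i},\ \beta_{v,i}&\text{none}&\text{none}
\end{array}
\]
Each input has its own wire, with three wires for a barred variable. Every wire goes from a gate $(g,w)$ to a gate $(g',v)$ with $g<g'$ and $w\in\Delta_v:=\{v,v+e_1,v+e_2\}$. Place gate $(g,v)$ at position $v+(2g,2g)$. Then all displacements have positive coordinates, and each position holds one gate of each type. These nine gates together define $F$, and we give their joint coin the uniform distribution. A translation-invariant run is balanced exactly when the inputs and coins of the nine gates at one position are jointly uniform.

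In any run put $t=a+b$. Then
\begin{equation}\label{eq:test}
\boxed{\ \alpha_{v,i}+\beta_{v,i}=(\rho_v+i)\,\varphi(\bar t_v).\ }
\end{equation}
If the run is balanced, gate $8+i$ forces the left side to equal $1$ with probability $\frac12$. So the event $\{\varphi(\bar t_v)=1,\ \rho_v\ne i\}$ has probability $\frac12$ for each $i$. These two events are disjoint. Hence $\varphi(\bar t_v)=1$ almost surely for every $v$, and $t\in\mathcal S$ almost surely.

Conversely, if $\mathcal S$ is nonempty, it carries a translation-invariant measure. Draw $t$ from any such measure. Draw all the $a_v,\rho_v,r_{v,i}$ independently and uniformly, and set $b=a+t$. These coins determine a translation-invariant run. Condition on $t$. The inputs and coins of each single gate are then uniform:
\begin{itemize}
\item For gates $1$, $2$, $3$ and $4+i$, this is immediate.
\item For gate $6+i$, the table $r'_{v,i}$ is uniform given $a$ and $\rho$, and so is independent of the uniform triple $\bar b_v$.
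\item For gate $8+i$, the bit $\alpha_{v,i}$ is uniform given $a$ and $\rho$, while $\alpha_{v,i}+\beta_{v,i}=\rho_v+i$ by Eq.~\eqref{eq:test}.
\end{itemize}
Given $t$, the inputs and coins of gate $(g,v)$ depend only on the variables $a_w,\rho_w,r_{w,i}$ with $w\in\Delta_v$. The nine gates at one position have pairwise disjoint sets $\Delta_v$. Their inputs and coins are therefore jointly uniform given $t$, and the run is balanced.
\end{proof}

Apply Lemma~\ref{lem:route} to this circuit. Then apply Lemma~\ref{lem:dilute}, with $m$ so large that $4^{-m}\log|G|$ is below a fixed positive rational smaller than $\epsilon$. Finally apply Lemma~\ref{lem:encode}. We have computed a rational, strongly one-sided marginal with $I(Y:Z|W)\le\epsilon$ that is extendible if and only if $\mathcal S\ne\emptyset$. Berger's theorem now gives Theorem~\ref{thm:undecidable}.

\subsection{Which values of $\mathbf I(P)$ guarantee an extension?}

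We prove Theorem~\ref{thm:classification}. If $\lambda_2=\lambda_3=0$, every marginal in question is extendible by Theorem 1 of Ref.~\cite{Kim}. For the converse, we realize each coordinate axis separately. Given $\mu>0$, choose an integer $m\ge\mu$ and a random $c\in\F^m$ with $H(c)=m-\mu$.
\begin{itemize}
\item Take the circuit with one wire of displacement $(1,1)$, with $G=\F^m$ and $F(u,c)=c$. It has no balanced run, since $u_{v+(1,1)}=c_v$ is not uniform. Lemmas~\ref{lem:route} and~\ref{lem:encode} give a non-extendible marginal with $\mathbf I=(0,0,\mu,0)$.
\item Its half turn is non-extendible and has $\mathbf I=(0,\mu,0,0)$.
\item If $X=Y=Z=W$ has entropy $\mu$, then $\mathbf I=(\mu,0,0,0)$.
\item Let $X,Y,Z$ be uniform on $\F^m$, independent of each other and of $c$, and put $W=X+Y+Z+c$. Any three corners are independent, and $\mathbf I=(0,0,0,\mu)$.
\end{itemize}
All four marginals obey $\CL$. Take their independent product, with one factor for each nonzero entry of $\lambda$. It obeys $\CL$ and has $\mathbf I=\lambda$, because $\mathbf I$ is additive. An extension of the product would project to an extension of every factor, which is impossible when $\lambda_2+\lambda_3>0$. This proves Theorem~\ref{thm:classification}.

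\section{Entropy}\label{sec:entropy}

Suppose that $\mathcal S\ne\emptyset$, and let $s_{\rm top}(\mathcal S)$ be its topological entropy. By the variational principle~\cite{Ruelle}, this is the supremum of the entropy densities of translation-invariant measures on $\mathcal S$. Let $P$ be obtained from Proposition~\ref{prop:verify} through Lemmas~\ref{lem:route} and~\ref{lem:encode}, without using Lemma~\ref{lem:dilute}. The coin of the tile system is uniform on a space $C$, whose coordinates are one each of $a,b,\rho,r_0,r_1,p$. Put
\[
n=\log\big(|U||V||\mathcal T|\big)+\log|C| ,
\]
which is an integer.

We first compute $\widetilde s(P)$. By Proposition~\ref{prop:basic}(b) and Eq.~\eqref{eq:deficit},
\[
\widetilde s(P)=\log|\Sigma|-D(\tau,x,y,x',y')=\log|\mathcal T|+H(\tau)=n .
\]

Next consider the configurations whose plaquettes all lie in the support of $P$. By the proof of Lemma~\ref{lem:encode}, such a configuration is equivalent to a tiling together with one free register on each bond. By the proof of Lemma~\ref{lem:route}, a tiling is equivalent to a run together with the field $p$. A run is equivalent to its coins $(a,b,\rho,r)$, because every wire leads to a gate of higher index. Finally, we may replace $b$ by $t=a+b$.

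Each of these bijections commutes with translations and is local in both directions. They therefore preserve entropy density. In the final description, the fields other than $t$ have $n-k$ bits per site.

In every extension, $t\in\mathcal S$ almost surely. Subadditivity of entropy gives $s(P)\le n-k+s_{\rm top}(\mathcal S)$. In the extensions constructed above, $t$ has an arbitrary invariant law on $\mathcal S$, and all the other fields are independent and uniform. So the bound is sharp:
\begin{equation}\label{eq:entropy}
\boxed{\ s(P)=\widetilde s(P)-k+s_{\rm top}(\mathcal S).\ }
\end{equation}

Hochman and Meyerovitch~\cite{HM} proved that a number $\theta\ge0$ is the topological entropy of a two-dimensional shift of finite type if and only if it is the limit of a computable nonincreasing sequence of rationals. Every such shift is conjugate to a space of Wang tilings, so Eq.~\eqref{eq:entropy} gives the required marginal. An uncomputable example is $\theta=1-\sum_j4^{-j}$, where $j\ge1$ runs over the indices of the halting Turing machines. This proves Theorem~\ref{thm:entropy}.

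\section{Discussion}\label{sec:discussion}

With two, one, or none of the Markov constraints, the supremum of $\dist(P)$ over marginals obeying $\CL$ is $0$, $\frac12$ and $\frac12$, respectively. An enlargement of the ansatz that remains valid for all alphabets must use information beyond the four numbers $\mathbf I(P)$. Our results do not exclude such enlargements. For instance, they say nothing against criteria based on symmetry or on a small alphabet, like those of Ref.~\cite{WN}. Also, Theorem~\ref{thm:undecidable} concerns exact extension. It does not prevent a marginal that nearly obeys $\CM$ from being close to an extendible one.

Two questions remain. The marginals in Theorems~\ref{thm:undecidable} and~\ref{thm:entropy} have zero entries, and we do not know whether they can be made strictly positive. The example in Theorem~\ref{thm:distance} is one-sided but not strongly one-sided, and the worst-case distance in the smaller class is open.

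\end{document}
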